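# A short counting proof of the large-width bound for nearest-prototype classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Anthony and Ratsaby bounded the generalization error of nearest-prototype classifiers on a finite distance space in terms of a width parameter that may depend on the sample. We give a short proof of their bound from one counting observation and Hoeffding's inequality. For $n\ge2$ prototypes, $m$ examples and confidence $1-\delta$, the argument gives a deviation of order $\sqrt{(n(w+1)+\ln(1/\delta))/m}$, where $w$ is their complexity parameter at the chosen width. We recover their inequality, with its exact constants, whenever $w\le5.4\,m$. This includes the range $w\le2m$ implicit in their use of Sauer's lemma. A restriction of this kind is necessary: the inequality as printed can fail when $w/m$ approaches $2e=5.436\ldots$

## 1. Introduction

A nearest-prototype classifier stores some labeled points and gives each input the label of the closest one. Examples include the nearest-neighbor rule, its edited versions [5] and Learning Vector Quantization [9]. Such a rule needs only a measure of dissimilarity, which need not be symmetric or obey the triangle inequality.

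Anthony and Ratsaby [1] studied these classifiers on arbitrary finite distance spaces. Their main theorem bounds the error of a classifier by the fraction of sample points on which it fails to achieve width greater than $\gamma$, plus a deviation term. The bound holds for all prototypes and widths at once, and the size of the space does not appear in it explicitly.

Their proof, the only earlier one known to us, splits the bad event by label and applies the Vapnik–Chervonenkis inequality to each part. It bounds the resulting growth functions through unions and intersections of half-spaces. It then uses Sauer's lemma together with a VC-dimension bound from a companion paper [2].

In this paper we count the relevant sets directly. Suppose that exactly $s$ triples $(x,p,q)$ satisfy $d(x,q)-d(x,p)>\gamma$. At most $2s$ points occur as $p$ or $q$ in these triples, and at width $\gamma$ all other points are interchangeable as prototypes. A labeled prototype therefore has at most $4s+2$ distinguishable values. Hoeffding's inequality and a union bound now give an error bound for every sample size (Theorem 1). No symmetrization, growth function or VC-dimension is needed, and no result of [1] or [2] is used.

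An elementary comparison of parameters then gives the theorem of [1] (Theorem 2). We state it under the condition that its complexity parameter $w_l$ is at most $5.4\,m$. The statement in [1] has no such condition, but its proof uses an estimate whose standard hypothesis is $w_l\le2m$. Section 5.1 shows that the unrestricted statement is false.

The probabilistic step is the classical Occam argument [4] with a weighted union bound (see [10, Chapter 7]). The description (4) below of the large-width sets comes from [1], and the idea of measuring complexity by the large distance differences comes from [2]. What we add is the count in Proposition 2 and the comparison in Proposition 3.

## 2. Setup

### 2.1. Classifiers and their width

Let $\mathcal X$ be a set of $N$ points and let $\mathcal Y=\{-1,1\}$. A distance function is any map $d:\mathcal X\times\mathcal X\to[0,1]$, normalized as in [1] to have maximum value $1$.

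Fix $n\ge2$. Given prototypes $R=(p_1,\dots,p_n)\in\mathcal X^n$ with labels $\sigma\in\mathcal Y^n$, the classifier $h_{R,\sigma}$ assigns to $x$ the label of a prototype minimizing $d(x,p_i)$. Its *signed width* is
$$
f_{R,\sigma}(x):=\min_{j:\,\sigma_j=-1}d(x,p_j)-\min_{i:\,\sigma_i=1}d(x,p_i),
$$
where an empty minimum is $+\infty$.

### 2.2. The learning model

The sample $\xi=\{(X_j,Y_j)\}_{j=1}^m$ consists of $m\ge1$ independent draws from an arbitrary distribution $P$ on $\mathcal X\times\mathcal Y$. We write $P_m$ for its empirical measure, so that the empirical $\gamma$-margin error is
$$
P_m\big(Yf_{R,\sigma}(X)\le\gamma\big)=\frac1m\sum_{j=1}^m\mathbb I\{Y_jf_{R,\sigma}(X_j)\le\gamma\}.
$$
However ties are broken, the misclassification probability of $h_{R,\sigma}$ is at most $P(Yf_{R,\sigma}(X)\le0)$. This is the quantity we bound.

The one external result we need is Hoeffding's inequality [8]: for a fixed set $M\subseteq\mathcal X\times\mathcal Y$ and $t>0$,
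$$
P^m\big(\{\xi:P_m(M)-P(M)>t\}\big)\le e^{-2mt^2}.\tag{1}
$$

## 3. Bounding the probability by a count

For $\gamma>0$ let
$$
T_\gamma:=\{(x,p,q)\in\mathcal X^3:\ d(x,q)-d(x,p)>\gamma\},\qquad s(\gamma):=|T_\gamma|.
$$
Define the large-width sets
$$
M_{R,\sigma,\gamma}:=\{(x,y)\in\mathcal X\times\mathcal Y:\ yf_{R,\sigma}(x)>\gamma\},
$$
and group them into classes, one for each integer $s\ge0$:
$$
\mathcal M_s:=\{M_{R,\sigma,\gamma}:\ R\in\mathcal X^n,\ \sigma\in\mathcal Y^n,\ \gamma>0,\ s(\gamma)=s\}.
$$
Given positive numbers $\eta_0,\eta_1,\dots$, call a sample *bad* if there are $R$, $\sigma$ and $\gamma>0$ with
$$
P\big(Yf_{R,\sigma}(X)\le0\big)>P_m\big(Yf_{R,\sigma}(X)\le\gamma\big)+\eta_{s(\gamma)}.\tag{2}
$$

**Proposition 1.** *The probability of a bad sample is at most*
$$
\sum_{s\ge0}|\mathcal M_s|\,e^{-2m\eta_s^2}.\tag{3}
$$

*Proof.* Suppose that (2) holds, and put $s=s(\gamma)$ and $M=M_{R,\sigma,\gamma}\in\mathcal M_s$. The left side of (2) is at most $1-P(M)$, and the right side equals $1-P_m(M)+\eta_s$. Hence $P_m(M)-P(M)>\eta_s$. The classes $\mathcal M_s$ do not depend on the sample, so we may apply (1) to each of their members and sum. ∎

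## 4. Bounding the number of sets

### 4.1. Interchangeable prototypes

**Proposition 2.** *For every $s\ge0$, $\ |\mathcal M_s|\le(4s+2)^n$.*

*Proof.* We may assume that $\mathcal M_s$ is nonempty. The sets $T_\gamma$ are nested, so all $\gamma$ with $s(\gamma)=s$ give the same set $T=T_\gamma$. For either label $y$,
$$
yf_{R,\sigma}(x)=\min_{j:\,\sigma_j=-y}d(x,p_j)-\min_{i:\,\sigma_i=y}d(x,p_i).
$$
Hence, for these $\gamma$,
$$
(x,y)\in M_{R,\sigma,\gamma}\iff\exists i\text{ with }\sigma_i=y\ \ \forall j\text{ with }\sigma_j=-y:\ (x,p_i,p_j)\in T.\tag{4}
$$

Let $U$ be the set of points occurring as the second or third coordinate of a triple in $T$, so that $|U|\le2s$. Take a symbol $*\notin\mathcal X$, and put $\bar p_i=p_i$ if $p_i\in U$ and $\bar p_i=*$ otherwise. Then
$$
(x,p_i,p_j)\in T\iff(x,\bar p_i,\bar p_j)\in T,
$$
because the two triples coincide if $p_i,p_j\in U$, and otherwise neither lies in $T$.

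By (4), the set $M_{R,\sigma,\gamma}$ is thus determined by the $n$ pairs $(\bar p_i,\sigma_i)$. Each pair takes at most $2(2s+1)$ values. ∎

### 4.2. Choosing the deviations

For $0<\delta\le1$ take
$$
\eta_s:=\sqrt{\frac{(n+2)\ln(4s+2)+\ln(1/\delta)}{2m}}.
$$
By Proposition 2, the sum (3) is at most
$$
\delta\sum_{s\ge0}\frac1{(4s+2)^2}=\frac{\pi^2}{32}\,\delta<\delta.
$$

## 5. Main result

Sections 3 and 4 prove the following.

**Theorem 1.** *Let $n\ge2$, $m\ge1$ and $0<\delta\le1$, and let $P$ be any distribution on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a finite distance space. With $P^m$-probability at least $1-\delta$, for all $R\in\mathcal X^n$, $\sigma\in\mathcal Y^n$ and $\gamma>0$,*
$$
P\big(Yf_{R,\sigma}(X)\le0\big)\le P_m\big(Yf_{R,\sigma}(X)\le\gamma\big)+\sqrt{\frac{(n+2)\ln(4s(\gamma)+2)+\ln(1/\delta)}{2m}}.
$$

To deduce the theorem of [1] we recall its notation. Let $F$ be the matrix with a row for each $x\in\mathcal X$, a column for each ordered pair $(p,q)$ of distinct points, and entries $d(x,q)-d(x,p)$. Thus $s(\gamma)$ counts the entries of $F$ that exceed $\gamma$. Let $a_1>\dots>a_L$ be the distinct positive entries of $F$, with multiplicities $m_1,\dots,m_L$. Put $a_0=1$, $a_{L+1}=0$ and
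$$
C:=\sum_{l=1}^La_l,\qquad\Gamma_{l+1}:=(a_{l+1},a_l]\quad(0\le l\le L).
$$
These intervals partition $(0,1]$. For $0\le k\le N$ let
$$
b_k:=\sum_{j=1}^k\binom Nj,\qquad\ell_k:=\sum_{j=1}^kj\binom Nj.
$$
For an integer $1\le t\le\ell_N$, let $Q$ be least with $\ell_Q\ge t$, and let $r:=\lceil(t-\ell_{Q-1})/Q\rceil\ge1$. Define
$$
\langle t\rangle:=\ell_{Q-1}+Qr\ \ge t,\qquad\lambda(t):=b_{Q-1}+r,\tag{5}
$$
and $\lambda(0):=0$. These are the rounded value and the function $\lambda$ of [1, Section 5], written with an ordinary ceiling. Finally, set
$$
\nu_0:=0,\qquad\nu_l:=\langle\nu_{l-1}+m_l\rangle,\qquad w_l:=\log_2(\lambda(\nu_l)+1).
$$
As in [1], any statement about $w_l$ presupposes that this recursion is defined up to $l$. Since $w_0=0$, we read $w\ln(2em/w)$ as $0$ when $w=0$.

**Proposition 3.** *If $\gamma\in\Gamma_{l+1}$, then $4s(\gamma)+2\le2^{1+3w_l}$.*

*Proof.* In (5) we have $\ell_{Q-1}\le Qb_{Q-1}$, so $t\le Q\lambda(t)$. Also $b_{Q-1}\ge Q-1$, so $Q\le\lambda(t)$. Hence $t\le\lambda(t)^2$, which holds for $t=0$ as well.

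Only the values $a_1,\dots,a_l$ can exceed $\gamma$. Writing $\lambda=\lambda(\nu_l)$, we get
$$
s(\gamma)\le m_1+\dots+m_l\le\nu_l\le\lambda^2.
$$
Therefore $4s(\gamma)+2\le2(2\lambda^2+1)\le2(\lambda+1)^3=2^{1+3w_l}$. ∎

**Theorem 2** (Anthony and Ratsaby [1, Theorem 1], with the range of $w_l$ made explicit). *Under the hypotheses of Theorem 1, the following holds with $P^m$-probability at least $1-\delta$. For every choice $(R,\sigma)$ of $n$ labeled prototypes, possibly depending on the sample, every $0\le l\le L$ with $w_l\le5.4\,m$, and every $\gamma\in\Gamma_{l+1}$,*
$$
P\big(Yf_{R,\sigma}(X)\le0\big)\le P_m\big(Yf_{R,\sigma}(X)\le\gamma\big)+\epsilon(m,\gamma,\delta),\tag{6}
$$
*where*
$$
\epsilon(m,\gamma,\delta):=\sqrt{\frac{32}m\left(\frac{n^2w_l}4\ln\frac{2em}{w_l}+n\ln2+\frac12\ln\frac{2n}\pi+\ln\frac{8(C+1)}{\gamma\delta}\right)}.
$$
*If $\ln(2em/w_l)$ is replaced by $\max\{1,\ln(2em/w_l)\}$, the condition $w_l\le5.4\,m$ can be dropped.*

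*Proof.* Write $w=w_l$ and $\epsilon^2=32B/m$. Since $n\ge2$ and $\gamma\le1$,
$$
B\ge\frac{n^2w}4\ln\frac{2em}w+n\ln2+\ln\frac4\delta.\tag{7}
$$
Suppose that $w\le2m$, or that the logarithm has been replaced as described. Then the first term on the right is at least $n^2w/4$. By Proposition 3 and $n+2\le n^2$,
$$
2m\,\eta_{s(\gamma)}^2\le(n+2)(1+3w)\ln2+\ln\frac1\delta\le3n^2w+n\ln2+\ln\frac4\delta\le12B.
$$
So $\eta_{s(\gamma)}\le\epsilon$, and (6) holds on the event of Theorem 1.

If instead $2m<w\le5.4\,m$, then (6) holds for every sample. Indeed, $u\ln(2e/u)$ decreases for $u\ge2$, so (7) with $u=w/m$ gives
$$
\epsilon^2\ge32\cdot5.4\cdot\ln(2e/5.4)=1.16\ldots>1.\qquad∎
$$

### 5.1. Why the range of $w_l$ must be restricted

This subsection is not needed for the proofs above. The derivation in [1] uses the estimate $\sum_{i\le w}\binom{2m}i\le(2em/w)^w$, which holds for $0<w\le2m$ but fails near $w=2em$. The next proposition shows that (6) itself can fail there. Its space of points and subsets is a standard shattering construction; see [3] for a metric version.

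**Proposition 4.** *Let $n=2$, $\gamma=1/4$ and $\delta=1/2$. There is a sequence of finite distance spaces, distributions and sample sizes, with $\gamma\in\Gamma_2$ and $w_1/m\to2e$, for which $\epsilon(m,\gamma,\delta)$ is real and positive but, with probability one, some $(R,\sigma)$ violates (6).*

*Proof.* For large $k$, let $\mathcal X$ be the disjoint union of $[k]=\{1,\dots,k\}$ and its power set, so that $N\le2^{k+1}$. Put $d(x,A)=1/2$ when $x\in A\subseteq[k]$, and let all other values of $d$ be $1$. Then $L=1$, $C=a_1=1/2$ and $\gamma\in\Gamma_2$. Also $k\le s(\gamma)=m_1\le N^2(N-1)\le\ell_N$.

Proposition 3 shows that $w_1\to\infty$ as $k\to\infty$. From (5) we have $\lambda(t)\le t$ and $\langle t\rangle\le t+N-1$. Hence $2^{w_1}\le m_1+N\le N^3$, and so $w_1\le3(k+1)$.

Take $m=\lceil w_1/(2e)\rceil$. Then $m\to\infty$, $w_1/m\to2e$, and $m\le0.6\,k$ for large $k$. Moreover,
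$$
0\le w_1\ln\frac{2em}{w_1}\le2em-w_1<2e,
$$
so $\epsilon(m,\gamma,\delta)$ is positive and tends to $0$.

Let $P$ be uniform on $[k]\times\{1\}$, and let $A$ be the set of sampled points. Take $A$ as the positive prototype and $[k]\setminus A$ as the negative one. The signed width is $1/2$ on $A$ and $-1/2$ on $[k]\setminus A$. The empirical term in (6) is therefore $0$, while the left side is at least $1-m/k\ge0.4$. So (6) fails for all large $k$. ∎

### 5.2. Comparison with earlier results

By Proposition 3, for $\gamma\in\Gamma_{l+1}$ the deviation in Theorem 1 is at most
$$
\sqrt{\frac{(n+2)(1+3w_l)\ln2+\ln(1/\delta)}{2m}}.
$$
Compared with [1], the numerator is linear rather than quadratic in $n$, and it has no factor $\ln m$ and no term $\ln((C+1)/\gamma)$.

The factor $n^2$ in [1] comes from choosing a half-space separately for each pair of oppositely labeled prototypes. A similar pairwise count underlies the Euclidean bounds of Devroye, Györfi and Lugosi [5, Chapter 19] and of Gunn and Kuncheva [7]. Proposition 2 makes only one choice per prototype. It relies on the finiteness of $T_\gamma$, so it does not improve those Euclidean bounds.

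A plain union bound over all $(2N)^n$ choices of labeled prototypes would not give Theorem 2, because $w_l$ can stay bounded as $N$ grows. For example, take the metric space in which one pair of points is at distance $1$ and all other pairs of distinct points are at distance $1/2$. For $1/2<\gamma<1$ we have $s(\gamma)=2$ and $w_1=\log_23$, whatever the value of $N\ge3$. Merging the interchangeable prototypes is what removes the dependence on $N$.

Gottlieb, Kontorovich and Nisnevitch [6] also obtain error bounds without the triangle inequality, by sample compression. Their prototypes are chosen from the sample, whereas in [1] and here they may be any points of the space.

## 6. Conclusions

On a finite distance space, classifiers with $n$ prototypes have at most $(4s(\gamma)+2)^n$ distinct large-width sets at width $\gamma$. With Hoeffding's inequality, this count gives an error bound that is uniform over prototypes and widths and valid for every sample size. It implies the bound of Anthony and Ratsaby whenever $w_l\le5.4\,m$, and the constant $5.4$ in this condition cannot be raised to $2e$.
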